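\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\fr}{frac}

\title{Dynamic Average Consensus with an Arbitrary Common Mode:\\ Optimal Event Rates on Paths, Rings and Grids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how many broadcasts dynamic average consensus needs when only the differences of neighboring reference signals have a known speed limit $L$, and their common motion is unrestricted. The network is fixed, connected and undirected, with diameter $D$, a common clock and delay-free broadcasts. Every estimate must stay within $\eps$ of the average at all times. We give an event-triggered algorithm, using a spanning tree and a shared random dither, whose expected broadcast rate averaged over agents is $O((L\log^2(2D)+Dv)/\eps)$. Here $v\le L$ is the actual speed of the differences, which the agents do not know. We prove a matching lower bound for all protocols on bounded-degree graphs whose diameter is proportional to their size, such as paths and rings. On grids of any fixed dimension at least two, the optimal rate is $\Theta((L+Dv)/\eps)$. On both families, time-triggered communication needs rate $\Theta(DL/\eps)$.
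\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose that each of $n$ agents in a network measures a signal $\phi_i(t)$ and must maintain an estimate $x_i(t)$ of $\bar\phi(t)=\frac1n\sum_i\phi_i(t)$. This task, dynamic average consensus, is a standard component of distributed estimation, optimization and formation control \cite{Tutorial}. With continuous communication it can be solved exactly \cite{Chen,EDCHO}. Event-triggered algorithms \cite{Kia,GYY,Xu} aim to solve it with fewer broadcasts than a periodic scheme would use.

George, Yi and Yang \cite{GYY} posed the event-triggered problem under a \emph{relative} assumption. The differences $\phi_i-\phi_j$ across links and their derivatives are bounded, but the signals themselves need not be. This describes, for instance, vehicles that maneuver quickly as a group and deform slowly. A motion common to all agents leaves the offsets $\bar\phi-\phi_i$ unchanged, so one would like it to cost no communication. However, the trigger in \cite{GYY} uses the change in $x_i$ since the last broadcast, which includes the common motion. The inter-event estimate there involves $\sup|\dot x_i|$, which the relative assumption does not bound, and the savings are shown by simulation. The later scheme of \cite{Xu} assumes absolute bounds.

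The main obstacle is that an agent's own signal says nothing about the differences. If each difference can move at speed $L$, then $\bar\phi-\phi_i$ can move at a speed of order $LD$, where $D$ is the diameter, with no local warning. It therefore seems that the agents must compare their values about $LD/\eps$ times per unit time to guarantee accuracy $\eps$, even when their signals happen to be identical. On a path this is true for every protocol whose broadcast times depend only on clocks and relative information (Theorem~\ref{thm:basic}).

We show that a different kind of trigger does much better. Throughout, the network is fixed and undirected, clocks are synchronized, broadcasts have no delay, $L$ is known, and the accuracy guarantee must never fail. Rates are long-run averages over time and agents. The contributions are as follows.
\begin{itemize}
\item On every connected graph, a tree-based algorithm with a shared dither has expected rate $O((L\log^2(2D)+Dv)/\eps)$, whatever the common motion. Here $v\le L$ is the unknown actual speed of the differences. For $v\le L/D$, no dither is needed (Theorem~\ref{thm:upper}).
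\item Every protocol, even with shared randomness and unlimited message size, has rate $\Omega(\frac Dn\cdot\frac L\eps\log^2D)$ on some input in which all signals are identical (Theorem~\ref{thm:lower}).
\item The optimal rate is $\Theta((L\log^2D+Dv)/\eps)$ on bounded-degree graphs with $D$ proportional to $n$. It is $\Theta((L+Dv)/\eps)$ on grids of fixed dimension at least two. The best time-triggered rate is $\Theta(DL/\eps)$ in both cases (Theorem~\ref{thm:optimal}).
\end{itemize}

Earlier quantitative comparisons of event- and time-triggering treat stochastic integrators \cite{Astrom,Meister} or a single channel \cite{Khojasteh}. Distributed stream monitoring \cite{Sharfman,Cormode} treats sites that report their own changes to a coordinator. From that literature we take the pattern of local tests followed by a global resynchronization. We know of no earlier rate bounds under the relative assumption that are uniform in the common motion.

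Several other ideas are borrowed. Our trigger combines shifted grids \cite{Hochbaum} with the dyadic decomposition of time used in private counting \cite{Dwork,Chan}. Lemma~\ref{lem:glue} is a cut-and-paste argument of the kind used in \cite{Tiwari}. The last step of the proof of Theorem~\ref{thm:round} accumulates maxima over a tree of time intervals by comparing first and third quarters. That device is due to Bairaktari, Dahl and Larsen \cite{BDL}; see also \cite{HL}. The $\log^2$ lower bound in \cite{BDL} assumes pure differential privacy, which has no counterpart here. We obtain the exponent $2$ from causality, by a construction of flows with small divergence.

\section{Preliminaries}\label{sec:pre}

\subsection*{Notation}

We write $\fr(a)=a-\lfloor a\rfloor$, and $\avg$ for a uniform average over a finite set. Two standard results are used.

First, let $q_0,\dots,q_N$ be a martingale with values in $[0,1]$. By Doob's inequalities \cite{Durrett}, $\Prob(\min_tq_t<\frac12)\le2\E(1-q_N)$, and the expected number of downcrossings of an interval of length $\gamma$ is at most $1/\gamma$.

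Second, a nonnegative flow on a finite directed graph is a nonnegative combination of directed cycles and simple directed paths, where each path runs from a vertex with net outflow to a vertex with net inflow \cite{AMO}. The total weight of the paths is half the sum of the absolute net outflows.

\subsection*{Network Model}

Let $\mathcal G$ be a connected undirected graph with $n\ge2$ agents, diameter $D$ and maximum degree $\Delta$. Given a root $o$, let $\delta_i$ be the distance from $o$ to agent $i$, and let $\bar\delta=\avg_i\delta_i$.

The upper bound uses a shortest-path tree rooted at $o$. The \emph{height} of an agent is its largest distance to a descendant. Put $m=\lceil\log_2D\rceil$. For $1\le\ell\le m$, let $\mathcal A_\ell$ be the set of agents of height at least $2^{\ell/2}$, and let $n_\ell=|\mathcal A_\ell|$. Each $\mathcal A_\ell$ contains the ancestors of its members. Define
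\begin{equation}\label{eq:Psi}
\Psi=\frac1n\Big(\sum_{\ell=1}^m\sqrt{n_\ell}\Big)^2\le m^2 .
\end{equation}
One of the lower bounds uses the spread of the distances,
\[
\sigma=\max_{o}\ \max_{a\ge1}\ \frac an\,\#\{i:|\delta_i-\bar\delta|\ge a\}.
\]

\section{Problem Formulation}\label{sec:problem}

An \emph{input} consists of locally Lipschitz signals $\phi_i:[0,\infty)\to\mathbb R$. It has \emph{relative speed at most $v$} if $|\dot\phi_i-\dot\phi_j|\le v$ almost everywhere for every link $(i,j)$. The following assumptions hold throughout.

\begin{assumption}\label{as:net}
The graph $\mathcal G$ is fixed. The agents have a common clock and may share a random seed that is independent of the input. A broadcast reaches all neighbors without loss or delay. Finitely many successive rounds of broadcasts may take place at one instant.
\end{assumption}

\begin{assumption}\label{as:sig}
The input has relative speed at most $L$, where $L>0$ is known. Such inputs are called admissible.
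\end{assumption}

A \emph{protocol} specifies when each agent broadcasts, what it sends, and its estimate $x_i(t)$ after the last round at time $t$. These are measurable functions of the time and round, the seed, the agent's own signal on $[0,t]$, and the messages it has received so far. The rules may depend on $\mathcal G$, $L$ and $\eps$, and messages may have any content. We require well-posedness: for each seed, admissible input and $T$, exactly one finite record of broadcasts on $[0,T]$ is consistent with the rules.

A protocol is \emph{$\eps$-accurate} if $|x_i(t)-\bar\phi(t)|\le\eps$ for all $i$, all $t\ge0$, all admissible inputs and all seeds. For $0\le v\le L$, its rate is
\begin{equation}\label{eq:rate}
R(v)=\sup_{\phi}\ \limsup_{T\to\infty}\ \frac{\E[\text{number of broadcasts in }[0,T]]}{nT}.
\end{equation}
The supremum is over inputs of relative speed at most $v$, and the expectation is over the seed. Let $R^*(v)$ be the infimum of $R(v)$ over $\eps$-accurate protocols. Thus a protocol must be safe for speed $L$, but its cost is measured at speed $v$. In particular, $R^*(0)$ is the cost of making sure that the differences have not moved.

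\section{Event-Triggered Algorithm with Guard Bands}\label{sec:alg}

\subsection{Algorithm}

Over an interval of length $h$, the increments of two neighbors differ by at most $Lh$. Place narrow bands of width $Lh$ periodically on the real line, and let an agent speak only if its increment lies in a band. Few agents then speak. Yet the increments along a path cannot drift by a whole period unless some agent lands in a band, where the drift can be checked. We apply this test on all dyadic time scales.

Put
\[
H=\frac{\eps}{13L},\qquad h_\ell=2^{-\ell}H,\qquad
p_\ell=\frac{LH\sqrt{n_\ell}}{\sum_{k=1}^m\sqrt{n_k}},\qquad \nu_g=\frac{2^gL}{D}.
\]
If $n_\ell=0$, set $p_\ell=0$; tests of that level are then void. Number the members of $\mathcal A_\ell$ from $0$ to $n_\ell-1$ in order of nondecreasing depth. Let $\theta_i^\ell$ be the number of $i$ divided by $n_\ell$, and put $\theta_i^\ell=1$ for $i\notin\mathcal A_\ell$. These phases do not decrease from parent to child.

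The algorithm runs in epochs. Each epoch has a gain $g\in\{0,\dots,m\}$, and the first starts at time $0$ with $g=0$. An epoch that starts at time $T$ proceeds as follows.

\emph{Refresh.} The values $\phi_i(T)$ are summed up the tree, and $\bar\phi(T)$ is passed back down. Throughout the epoch,
\begin{equation}\label{eq:est}
x_i(t)=z_i+\phi_i(t),\qquad z_i=\bar\phi(T)-\phi_i(T).
\end{equation}

\emph{Tests.} A test of level $\ell$ takes place at each time $t=T+kh_\ell<T+h_g$ with $g<\ell\le m$ and $k$ odd. Let $y_i=\phi_i(t)-\phi_i(t-h_\ell)$ and
\begin{equation}\label{eq:xi}
\xi_i^{\pm}=\frac{\pm y_i-\nu_gh_\ell\delta_i}{p_\ell}-\theta_i^\ell+U,
\end{equation}
where the dither $U\in[0,1)$ of this test is the same for all agents. An agent $i\in\mathcal A_\ell$ broadcasts $y_i$ if and only if
\begin{equation}\label{eq:trigger}
\max\{\fr(\xi_i^+),\fr(\xi_i^-)\}\ge1-\frac{Lh_\ell}{p_\ell}.
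\end{equation}
The other agents stay silent. An agent $j$ that hears its parent $i$ raises an alarm if $|y_j-y_i|>\nu_gh_\ell$.

\emph{Adaptation.} An alarm is flooded, with one broadcast per agent, and a new epoch starts at once with gain $g+1$. If no alarm occurs, a new epoch starts at time $T+h_g$ with gain $\max\{g-1,0\}$. There are no tests when $g=m$, so the gain never exceeds $m$.

\subsection{Accuracy and Rate}

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{as:net} and~\ref{as:sig}, the algorithm is $\eps$-accurate for every sequence of dithers. If the dithers are independent and uniform, then for all $v\in[0,L]$
\begin{equation}\label{eq:upper}
R(v)\le\frac{26(\Psi+3)L+156Dv}{\eps}.
\end{equation}
If all dithers are zero, the algorithm is deterministic and
\begin{equation}\label{eq:upperdet}
R(v)\le\frac{(52\Psi+130)(L+2Dv)}{\eps}.
\end{equation}
\end{theorem}

\begin{proof}
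We first prove accuracy and then count broadcasts.

Consider a test of level $\ell$ that raises no alarm. Fix a sign, an agent $i\in\mathcal A_\ell$ and a child $j$ of $i$. If $i$ spoke, then $|y_j-y_i|\le\nu_gh_\ell$, so $\xi_j^\pm\le\xi_i^\pm$. If $i$ was silent, then Assumption~\ref{as:sig} and the failure of \eqref{eq:trigger} give
\[
\xi_j^\pm\le\xi_i^\pm+Lh_\ell/p_\ell<\lfloor\xi_i^\pm\rfloor+1.
\]
In both cases $\lfloor\xi_j^\pm\rfloor\le\lfloor\xi_i^\pm\rfloor$. Following the tree from the root, we obtain $\xi_j^\pm<\xi_o^\pm+1$ for both signs. Hence $|y_j-y_o|\le2p_\ell+\nu_gh_\ell D$ whenever $j$ is the root or has its parent in $\mathcal A_\ell$. Any other agent descends from such a $j\notin\mathcal A_\ell$, at distance less than $2^{\ell/2}$. Therefore, for all agents,
\begin{equation}\label{eq:onetest}
|y_j-y_o|\le2p_\ell+\nu_gh_\ell D+2^{\ell/2}Lh_\ell .
\end{equation}

Let $t$ belong to an epoch $[T,T')$, and put $Y_j=\phi_j(t)-\phi_j(T)$. The binary expansion of $(t-T)/H$ splits $(T,t]$ into tested intervals of distinct levels $\ell>g$ and a remainder shorter than $h_m$. None of these tests raised an alarm. We have
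\[
\sum_\ell p_\ell\le LH,\qquad \nu_gD\sum_{\ell>g}h_\ell\le LH,\qquad
\sum_{\ell\ge1}2^{\ell/2}Lh_\ell=(1+\sqrt2)LH,\qquad LDh_m\le LH.
\]
Summing \eqref{eq:onetest} and adding the remainder gives $|Y_j-Y_o|\le(5+\sqrt2)LH<\eps/2$. By \eqref{eq:est}, $x_i(t)-\bar\phi(t)=Y_i-\avg_jY_j$. This proves accuracy.

Now let the relative speed be at most $v$, and let $g^*$ be the least $g\ge0$ with $\nu_g\ge v$. Then $g^*\le m$ and $2^{g^*}L\le L+2Dv$. No alarm occurs at gain $g^*$, so $g\le g^*$ always. Each epoch without an alarm lasts at least $h_{g^*}$. The number of alarms exceeds the number of such epochs by at most $m$. An alarm and a refresh together cost at most three broadcasts per agent. Their contribution to the rate is thus at most
\begin{equation}\label{eq:refresh}
6/h_{g^*}\le78(L+2Dv)/\eps .
\end{equation}

Tests of level $\ell$ cover disjoint intervals, so they occur at rate at most $1/h_\ell$. With a fresh uniform dither, \eqref{eq:trigger} has conditional probability at most $2Lh_\ell/p_\ell$. The tests therefore contribute at most
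\[
\frac1n\sum_{\ell:\,n_\ell>0}\frac{2Ln_\ell}{p_\ell}=\frac{2\Psi}{H}=\frac{26\Psi L}{\eps}.
\]
Together with \eqref{eq:refresh}, this proves \eqref{eq:upper}.

Finally, let $U=0$. For each sign, the numbers $\xi_i^\pm+\theta_i^\ell$ lie in an interval of length $(2v+\nu_g)Dh_\ell/p_\ell$. So the phases of the agents triggered by that sign lie, modulo one, in an interval of length at most $2(L+2Dv)h_\ell/p_\ell$. The phases are spaced $1/n_\ell$ apart, so a test causes at most $4n_\ell(L+2Dv)h_\ell/p_\ell+2$ broadcasts. There is at most one test per time $h_m$, and $1/h_m\le2n/H$. The tests thus contribute at most $(52\Psi(L+2Dv)+52L)/\eps$, which gives \eqref{eq:upperdet}.
\end{proof}

\subsection{Implementation}

Each message is a scalar or an alarm flag. Broadcasts occur only at multiples of $h_m$, at most four per agent, so there is no Zeno behavior. An agent keeps $O(m+1)$ past samples. The tree, the depths, the phases and the numbers $n$, $D$ and $n_\ell$ are computed once, and must be recomputed if the graph changes. Every refresh overwrites the offsets $z_i$, so an error in them is removed within time $H$. Vector signals can be treated componentwise.

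\begin{remark}
Restarting the algorithm at times $T_k\to\infty$ with tolerances $\eps_k\to0$ gives zero steady-state error without Zeno behavior, for every common motion.
\end{remark}

\section{Lower Bounds for Arbitrary Protocols}\label{sec:lower}

\subsection{Elementary Bounds}

Fix an $\eps$-accurate protocol. The \emph{common run} of a signal $f$ is the execution in which every agent has signal $f$. Choose a root of eccentricity $D$, and call the agents at distance $i$ from it \emph{layer} $i$. For $1\le i\le D$, \emph{cut} $i$ is the union of layers $i-1$ and $i$. Each agent belongs to at most two cuts. A set of agents is \emph{silent} if none of them broadcasts.

\begin{lemma}\label{lem:glue}
Fix the seed and times $\tau_0<\tau$. Let $f_0,\dots,f_D$ be signals on $[0,\tau]$ that agree on $[0,\tau_0]$. Suppose that for each $i\ge1$ one of the following holds:
\begin{itemize}
\item $f_i=f_{i-1}$;
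\item $f_i-f_{i-1}$ is $L$-Lipschitz, and cut $i$ is silent during $(\tau_0,\tau]$ in the common runs of both signals.
\end{itemize}
Then $|f_D(\tau)-f_0(\tau)|\le4\eps$.
\end{lemma}

\begin{proof}
Give layer $i$ the signal $f_i$, held constant after $\tau$. This input is admissible. Consider the record on $[0,\tau]$ in which layer $i$ broadcasts as in the common run of $f_i$. All these runs coincide up to $\tau_0$. Afterwards, two adjacent layers either follow the same run or are silent in both runs. So each agent hears exactly what it hears in its own common run. The record is therefore consistent with the rules, and it is the execution.

The estimates in layers $0$ and $D$ are then within $\eps$ of $f_0(\tau)$ and $f_D(\tau)$, respectively. They are also within $2\eps$ of each other, since both approximate the true average.
\end{proof}

The proofs below use the following \emph{window principle}. Divide time into windows of length $\omega$, and draw a random input of relative speed at most $v$, independently of the seed. If the expected number of agents that broadcast in each window is at least $y$, then $R(v)\ge y/(n\omega)$. Indeed, these counts are bounded by $n$, so the reverse Fatou lemma applies to their time averages.

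A protocol is \emph{time-triggered} if its broadcast times do not depend on the input. It is \emph{common-mode invariant} if they do not change when the same signal is added to every $\phi_i$.

\begin{theorem}\label{thm:basic}
Under Assumptions~\ref{as:net} and~\ref{as:sig}, every $\eps$-accurate protocol satisfies
\[
\text{\rm(a)}\quad R(0)\ge\frac{L}{10(\Delta+1)\eps},\qquad\qquad
\text{\rm(b)}\quad R(v)\ge\frac{\sigma v}{12\Delta\eps}\quad(0\le v\le L).
\]
If the protocol is common-mode invariant, then also {\rm(c)} $R(0)\ge D^2L/(40n\eps)$.
\end{theorem}

\begin{proof}
In each window we condition on the seed and the past input.

(a) Let $\omega=5\eps/L$. In each window, give all agents slope $0$ or slope $L$ with equal probability. Suppose that the closed neighborhood of $i$ is silent in both cases. Giving slope $L$ to $i$ and slope $0$ to the others yields $L\omega\le4\eps$, as in Lemma~\ref{lem:glue}, which is false. So each closed neighborhood contains a speaker with probability at least $1/2$. The window principle applies with $y=n/(2(\Delta+1))$.

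(b) Assume $v>0$, take $o$ and $a$ attaining $\sigma$, and let $\omega=3\eps/(av)$. In each window, draw $(c,\beta)$ uniformly from $\{1,\dots,2D\}\times\{0,1\}$, and give agent $j$ the slope $v(c+\beta s\delta_j)$. The sign $s=\pm1$ is reversed after each window with $\beta=1$.

Let $|\delta_i-\bar\delta|\ge a$. The outcomes $(c,1)$ and $(c+s\delta_i,0)$ give agent $i$ the same signal, but their final averages differ by at least $3\eps$. So a neighbor of $i$ broadcasts in at least one of them. There are at least $D$ disjoint pairs of this kind among the $4D$ outcomes. Hence $i$ hears a broadcast with probability at least $1/4$, and we may take $y=n\sigma/(4a\Delta)$.

(c) All common runs have the same broadcast times. Let $\omega=10\eps/(LD)$, and suppose that at least $D/2$ cuts are silent in a window. Raising the slope by $L$ across each of them contradicts Lemma~\ref{lem:glue}. So at least $D/4$ agents broadcast in every window.
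\end{proof}

\begin{remark}
By (a), a protocol that is $\eps$-accurate for every $L$ has $R(0)=\infty$. So an a priori bound, like the one contained in \cite[Assumption~3]{GYY}, is necessary for guaranteed accuracy at a rate that is bounded uniformly in the common motion.
\end{remark}

\subsection{A Lower Bound for Causal Rounding}

The next theorem involves no network. One may think of $u_1,u_2,\dots$ as the increments of a signal, and of $e_t(u)$ as the residual left after rounding $u_1+\dots+u_t$. Condition \eqref{eq:stable} says that nearby signals are rounded to the same value unless one of them has been discarded.

\begin{theorem}\label{thm:round}
There are absolute constants $c_0>0$ and $\Lambda_0$ with the following property. Let $\Lambda\ge\Lambda_0$ and $Q\ge4$ be integers, and let $N=4^\Lambda$. Let $\mathbb Z_Q^N\supseteq S_1\supseteq\dots\supseteq S_N$ with $|S_N|\ge\frac34Q^N$, and let $e_t:\mathbb Z_Q^N\to[0,A]$ for $1\le t\le N$. Suppose that $e_t$ and membership in $S_t$ depend only on the first $t$ coordinates, and that
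\begin{equation}\label{eq:stable}
e_t(u+\zeta)-e_t(u)=\sum_{s\le t}\zeta_s
\qquad\text{whenever }\zeta\in\{-1,0,1\}^N\text{ and }u,\,u+\zeta\in S_t .
\end{equation}
Then $A\ge c_0N\Lambda^2$.
\end{theorem}

\begin{proof}
The proof has four steps. We smooth the problem, introduce three operations on flows, and use them to build flows with small divergence. These flows then show that the expected maximum of the residual grows by order $N\Lambda$ per time scale, on average over $\Lambda$ scales.

\medskip\noindent\emph{Step 1: Smoothing.}
Equip $(\mathbb R/Q\mathbb Z)^N$ with the $\ell_\infty$ distance. Take the function that equals $1$ within distance $9/16$ of $S_N$, equals $0$ beyond distance $13/16$, and is affine in the distance in between. Convolve it with a smooth probability kernel of radius $1/16$. The result $\chi$ is smooth, takes values in $[0,1]$, equals $1$ within distance $1/2$ of $S_N$, and vanishes at distance $7/8$ or more. It is $4$-Lipschitz, so $\sum_s|\partial_s\chi|\le4$.

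Let $K\ge8$ be an integer, taken sufficiently large in terms of $\Lambda$ and $\chi$. We work on $X=(K^{-1}\mathbb Z/Q\mathbb Z)^N$ with the uniform distribution. Let $\mathbf e_s$ be the step $1/K$ in coordinate $s$, and write $\nabla_sF(x)=F(x+\mathbf e_s)-F(x)$. For large $K$,
\begin{equation}\label{eq:kappa}
\avg_{1\le s\le N}|\nabla_s\chi(x)|\le\kappa:=\frac{5}{KN}\qquad\text{for all }x\in X .
\end{equation}
Let $\mathcal F_t$ be generated by the first $t$ coordinates, and put
\[
q_t=\E[\chi\mid\mathcal F_t],\qquad \Gamma=\{\min\nolimits_tq_t\ge\tfrac12\}.
\]
Since $\chi=1$ on the unit cubes centered at the points of $S_N$, we have $\E(1-\chi)\le1/4$. Hence $\Prob(\Gamma)\ge1/2$.

If some $u\in S_t$ satisfies $|x_s-u_s|<1$ for all $s\le t$, define
\[
Z_t(x)=K\Big(e_t(u)+\sum_{s\le t}(x_s-u_s)\Big),
\]
with the differences represented in $(-1,1)$. By \eqref{eq:stable}, this does not depend on the choice of $u$. Otherwise put $Z_t(x)=0$. All the $Z_t$ take values in $[-KN,K(A+N)]$.

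If $q_T(x)>0$, then some $u\in S_N$ has $|x_s-u_s|<7/8$ for all $s\le T$. This $u$ serves for both $x$ and $x+\mathbf e_s$. Hence
\begin{equation}\label{eq:shift}
\nabla_sZ_t=\mathbf 1\{s\le t\}\quad\text{on }\{q_T>0\},\qquad s,t\le T .
\end{equation}

\medskip\noindent\emph{Step 2: Operations on flows.}
A \emph{block of level $j$} is a set $\{(i-1)4^j+1,\dots,i4^j\}\subseteq\{1,\dots,N\}$. Let $T_j(s)$ be the last element of the level-$j$ block that contains $s$. A \emph{flow} on a block $J$ is a family $w=(w_s)_{s\in J}$ of functions $X\to[0,1]$. Define
\[
\dv w(x)=\avg_{s\in J}\,[w_s(x)-w_s(x-\mathbf e_s)],\qquad
\rho(w)=\E|\dv w|,\qquad
\lambda(w)=\E\Big[\mathbf 1_\Gamma\avg_{s\in J}(1-w_s)\Big].
\]
We want both $\rho$ and $\lambda$ to be small. Put
\[
a_k=\tfrac12(1-2^{-k}),\quad \gamma_k=2^{-k-3},\quad b_0=1,\quad b_k=k+6\ \ (k\ge1),\quad k_0=\lceil\log_2(\Lambda+1)\rceil .
\]
Let $\psi_k(q)$ be $(q-a_k)/\gamma_k$ clipped to $[0,1]$. It equals $1$ for $q\ge a_{k+1}-\gamma_k$, and in particular for $q\ge1/2$. A flow on a block with last element $T$ is a \emph{$k$-flow} if its components are $\mathcal F_T$-measurable and vanish on $\{q_T\le a_k\}$.

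\smallskip\emph{Tapering.} For every $k$-flow $w$ and every $r>0$, there is a $k$-flow $\tilde w\le w$ with
\begin{equation}\label{eq:taper}
\E(\dv\tilde w)^2\le2\rho(w)/r,\qquad \lambda(\tilde w)\le\lambda(w)+r\rho(w)/2 .
\end{equation}
To see this, let $X_T$ be the torus of the first $T$ coordinates, and send the amount $w_s(x)/|J|$ along the edge $x\to x+\mathbf e_s$. The net outflow is $\dv w$. Decompose this flow into cycles and simple paths. The paths have total weight $|X_T|\rho(w)/2$. Keep the cycles. On a path with $l$ edges, multiply the weight of the $i$th edge by $\min\{i,l+1-i,r\}/r$. This defines $\tilde w$.

A path of unit weight loses at most $r$ units, summed over its edges, which gives the second inequality in \eqref{eq:taper}. Its net outflow is now at most $1/r$ in absolute value at each vertex, and these absolute values sum to at most $2$. Thus $\E|\dv\tilde w|\le\rho(w)$. Inflow and outflow are each at most $1$, so the paths that visit a given vertex have total weight at most $2$. Thus $|\dv\tilde w|\le2/r$, and the first inequality follows.

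\smallskip\emph{Joining.} Let $J$ be the union of $4^b$ blocks $J'$ of equal level, each with a $k$-flow $w^{J'}$. Together their components form a flow $w$ on $J$, with $\lambda(w)=\avg_{J'}\lambda(w^{J'})$ and $\dv w=\avg_{J'}\dv w^{J'}$. Each $\dv w^{J'}$ depends only on the coordinates up to the end of $J'$. By translation invariance, it has mean zero given the coordinates before $J'$. These divergences are therefore orthogonal, and
\begin{equation}\label{eq:join}
\rho(w)^2\le\E(\dv w)^2=4^{-b}\avg_{J'}\E(\dv w^{J'})^2 .
\end{equation}

\smallskip\emph{Cutting off.} Multiplying a flow by $\psi=\psi_k(q_T)$ leaves $\lambda$ unchanged, since $\psi=1$ on $\Gamma$. The discrete product rule gives
\begin{equation}\label{eq:product}
\rho(\psi w)\le\rho(w)+\avg_{s\in J}\E[w_s|\nabla_s\psi|].
\end{equation}
Let $k<k_0$, $b_k\le j\le\Lambda$ and $T=T_j(s)$. Suppose that $w_s$ is a component of a $(k+1)$-flow on a block of level $j-b_k$. We claim that
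\begin{equation}\label{eq:charge}
\E[w_s|\nabla_s\psi|]\le c_{k,j}(s):=\gamma_k^{-1}\,\E\big[|\nabla_s\chi|\,\mathbf 1_{C_{k,j}(s)}\big],
\end{equation}
where
\[
C_{k,j}(s)=\big\{q_{T_{j-b_k}(s)}>a_{k+1},\ \ q_{T_j(s)}<a_{k+1}-\gamma_k/2\big\}.
\]
Indeed, $\nabla_sq_T=\E[\nabla_s\chi\mid\mathcal F_T]$, so $|\nabla_sq_T|\le5/K\le\gamma_k/2$ for large $K$. If $\nabla_s\psi(x)\ne0$, then $q_T(x)$ or $q_T(x+\mathbf e_s)$ is below $a_{k+1}-\gamma_k$. Hence $w_s\nabla_s\psi$ vanishes outside $C_{k,j}(s)$. This event is in $\mathcal F_T$, and $|\nabla_s\psi|\le\gamma_k^{-1}\E[|\nabla_s\chi|\mid\mathcal F_T]$. This proves \eqref{eq:charge}.

The key point is that these costs can be summed over all levels with no factor $\Lambda$. Let $U_k$ be the number of downcrossings of $[a_{k+1}-\gamma_k/2,\,a_{k+1}]$ by $(q_t)$, so that $\E U_k\le2/\gamma_k$. For $j$ in one residue class modulo $b_k$, the intervals $(T_{j-b_k}(s),T_j(s)]$ are disjoint. Therefore $\sum_j\mathbf 1_{C_{k,j}(s)}\le b_kU_k$ for every $s$. The pointwise bound \eqref{eq:kappa} now gives
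\begin{equation}\label{eq:total}
\sum_{j=b_k}^{\Lambda}\ \avg_{1\le s\le N}c_{k,j}(s)\le\frac{2b_k\kappa}{\gamma_k^2}=128\,b_k4^k\kappa .
\end{equation}

\medskip\noindent\emph{Step 3: Flows with small divergence.}
Let $j_k=\sum_{i=k}^{k_0-1}b_i$. For $k=k_0,\dots,1$, we construct a $k$-flow $w^{k,J}$ on every block $J$ of level at least $j_k$, such that
\begin{align}
P_k&:=\sum_{j=j_k}^\Lambda\ \avg_{J\text{ of level }j}\rho(w^{k,J})\le2^{10}\,8^k\kappa,\label{eq:P}\\
\Theta_k&:=\sum_{j=j_k}^\Lambda\ \avg_{J\text{ of level }j}\lambda(w^{k,J})\le\frac{\Lambda}{32}\sum_{i=k}^{k_0-1}2^{-i}.\label{eq:Theta}
\end{align}

For $k=k_0$, let every component equal $\psi_{k_0}(q_T)$, where $T$ is the last element of $J$. Then $\Theta_{k_0}=0$. By \eqref{eq:kappa} and \eqref{eq:product}, $P_{k_0}\le(\Lambda+1)\kappa/\gamma_{k_0}\le8\cdot4^{k_0}\kappa$.

Now let $1\le k<k_0$, and let $J$ have level $j\ge j_k$ and last element $T$. Taper the $(k+1)$-flows on its subblocks of level $j-b_k$, using
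\[
r_k=\frac{\Lambda}{2^{17}\,16^k\kappa}.
\]
Join the tapered flows and multiply by $\psi_k(q_T)$. The result is a $k$-flow on $J$. By \eqref{eq:taper},
\[
\Theta_k\le\Theta_{k+1}+r_kP_{k+1}/2\le\Theta_{k+1}+2^{-k}\Lambda/32 .
\]
Next combine \eqref{eq:taper}--\eqref{eq:total}, and apply the Cauchy--Schwarz inequality over the blocks and the at most $\Lambda$ levels:
\[
P_k\le\Big(\frac{2\Lambda P_{k+1}}{r_k4^{b_k}}\Big)^{1/2}+128\,b_k4^k\kappa
\le(2^{19}\,32^k)^{1/2}\kappa+128(k+6)4^k\kappa .
\]
For $k\ge1$, each of the last two terms is at most $2^9\,8^k\kappa$. This proves \eqref{eq:P} and \eqref{eq:Theta}. In particular, $P_1\le2^{13}\kappa$ and $\Theta_1\le\Lambda/32$.

\medskip\noindent\emph{Step 4: Growth of the maximum.}
For a block $J$, put $M_J=\max_{t\in J}Z_t$. Let $I$ be a block of level $j\ge j_0=j_1+1$, with last element $T$ and consecutive quarters $I_1,\dots,I_4$. Define
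\[
W_I=M_{I_3}-M_{I_1},\qquad w^I=\psi_0(q_T)\,w^{1,I_2},\qquad B=\frac{\Lambda}{2^{20}\kappa}.
\]
For large $K$ we have $B\ge1$. By \eqref{eq:shift}, $\nabla_sW_I=1$ wherever $w_s^I>0$, for each $s\in I_2$. Let $F$ be $W_I$ clipped to $[-2B,2B]$. Summation by parts gives
\[
\Prob(\Gamma\cap\{|W_I|\le B\})-\lambda(w^I)
\le\E\avg_{s\in I_2}w_s^I\,\nabla_sF
=-\E[F\dv w^I]\le2B\rho(w^I).
\]
Hence
\begin{equation}\label{eq:anti}
\Prob(|W_I|>B)\ge\tfrac12-\lambda(w^I)-2B\rho(w^I).
\end{equation}

Average \eqref{eq:anti} over the blocks of level $j$, and sum over $j_0\le j\le\Lambda$. Second quarters make up one fourth of the blocks of level $j-1$. So the terms $\lambda(w^I)$ contribute at most $4\Theta_1\le\Lambda/8$. By \eqref{eq:product}--\eqref{eq:total} with $k=0$, the terms $2B\rho(w^I)$ contribute at most $8B(P_1+128\kappa)\le\Lambda/8$. Since $j_0=O(\log^2\Lambda)$, there are at least $3\Lambda/4$ levels when $\Lambda$ is large. Therefore
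\[
\sum_{j=j_0}^\Lambda\ \avg_{I\text{ of level }j}\E|W_I|\ge B\Lambda/8 .
\]
Finally,
\[
M_I\ge\tfrac12\max\{M_{I_1},M_{I_3}\}+\tfrac12\max\{M_{I_2},M_{I_4}\}
\ge\tfrac14\sum_{i=1}^4M_{I_i}+\tfrac14|W_I| .
\]
Taking expectations and telescoping over the levels gives
\[
K(A+2N)\ge\frac{B\Lambda}{32}=\frac{KN\Lambda^2}{5\cdot2^{25}} .
\]
For large $\Lambda$, this proves the theorem with $c_0=2^{-28}$.
\end{proof}

\subsection{The Log-Squared Lower Bound}

Different cuts may follow different rules. The next proof finds one cut whose behavior defines a causal rounding.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that, under Assumptions~\ref{as:net} and~\ref{as:sig}, every $\eps$-accurate protocol on every connected graph satisfies
\[
R(0)\ge c\,\frac Dn\cdot\frac{L\log^2D}{\eps}.
\]
\end{theorem}

\begin{proof}
Since $\Delta+1\le n$, Theorem~\ref{thm:basic}(a) covers bounded $D$. So assume that $D$ is large, and set
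\[
\Lambda=\lfloor\tfrac13\log_4D\rfloor,\quad N=4^\Lambda,\quad Q=16N,\quad
\omega=\frac{8\eps}{c_0L\Lambda^2},\quad A=\frac{4\eps N}{L\omega}=\tfrac12c_0N\Lambda^2 .
\]
Divide each window of length $\omega$ into $N$ equal slots. Independently in each window, draw $u$ uniformly from $\{0,\dots,Q-1\}^N$, and give all agents the slope $Lu_s$ in slot $s$.

We claim that, given the seed and the past, the expected number of agents that broadcast in a window exceeds $D/64$. The window principle then gives $R(0)\ge D/(64n\omega)$, which is the theorem.

Suppose that the claim fails for some seed and past. Then at most $D/4$ cuts contain a speaker with probability above $1/8$.

Whether a cut is silent through slot $t$ of the window depends only on $u_1,\dots,u_t$. Call two vectors in $\{0,\dots,Q-1\}^t$ \emph{$i$-linked} if they are equal, or if they are at $\ell_\infty$ distance $1$ and cut $i$ is silent through slot $t$ for both. For $0\le i\le D$, define
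\[
V_i(u,t)=\max\sum_{s\le t}(u_s-u_s^0).
\]
The maximum is over chains $u^0,\dots,u^i$ that end at $(u_1,\dots,u_t)$ and in which $u^{k-1}$ and $u^k$ are $k$-linked for each $k$. These numbers are integers, $V_0=0$, and $V_i\ge V_{i-1}$. Lemma~\ref{lem:glue} gives $V_D\le A$. Consequently,
\[
\sum_{i=1}^D\Prob\big(V_i(u,t)\ne V_{i-1}(u,t)\text{ for some }t\big)\le NA .
\]
At most $16NA$ of these probabilities exceed $1/16$. Since $N\le D^{1/3}$, we have $16NA<3D/4$ for large $D$. So there is a cut $i$ for which this probability is at most $1/16$, and which is silent throughout the window with probability at least $7/8$.

Put $e_t=V_i(\cdot,t)$. Let $S_t$ be the set of $u$ such that
\begin{itemize}
\item cut $i$ is silent through slot $t$;
\item $V_i(u,s)=V_{i-1}(u,s)$ for all $s\le t$;
\item $u_s\ne0$ for all $s\le t$.
\end{itemize}
These sets are nested, and $S_t$ and $e_t$ depend only on the first $t$ coordinates. Also $\Prob(S_N)\ge1-\frac18-\frac1{16}-\frac1{16}=\frac34$.

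Let $u,u'\in S_t$ with $u'\equiv u+\zeta\pmod Q$ and $\zeta\in\{-1,0,1\}^N$. The third condition excludes wrap-around in the first $t$ coordinates, so the two prefixes are $i$-linked. Extending an optimal chain by this link gives
\[
V_i(u',t)\ge V_{i-1}(u,t)+\sum_{s\le t}\zeta_s=V_i(u,t)+\sum_{s\le t}\zeta_s .
\]
Exchanging $u$ and $u'$ gives equality, which is \eqref{eq:stable}. Theorem~\ref{thm:round} now yields $A\ge c_0N\Lambda^2$, a contradiction.
\end{proof}

\begin{remark}
The assumption in \cite{GYY} also bounds the differences $\phi_i-\phi_j$ themselves. Theorem~\ref{thm:upper} does not need this. The inputs used in this section start with equal signals, are Lipschitz, and keep neighboring signals within $10\eps$ of each other. So the lower bounds remain valid if any such bound of at least $10\eps$ is also imposed.
\end{remark}

\section{Optimal Rates on Paths, Rings and Grids}\label{sec:optimal}

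\begin{theorem}\label{thm:optimal}
Let Assumptions~\ref{as:net} and~\ref{as:sig} hold, and let $\eps>0$ and $0\le v\le L$.
\begin{itemize}
\item[\rm(i)] If $D\ge\max\{2,\alpha n\}$ for some $\alpha>0$, then, with constants depending only on $\alpha$ and $\Delta$,
\[
R^*(v)=\Theta\Big(\frac{L\log^2D+Dv}{\eps}\Big).
\]
\item[\rm(ii)] On the grid $\{0,\dots,k-1\}^d$ with $k,d\ge2$, with constants depending only on $d$,
\[
R^*(v)=\Theta\Big(\frac{L+Dv}{\eps}\Big).
\]
\end{itemize}
In each case, the algorithm of Section~\ref{sec:alg} with a suitable tree attains the optimal order for all $v$ at once. Its deterministic version does so for $v\le L/D$ in case {\rm(i)} and for all $v$ in case {\rm(ii)}. In both cases, the best time-triggered rate is $\Theta(DL/\eps)$ for every $v$.
\end{theorem}

\begin{proof}
We first show that $\sigma=\Omega(D)$ when $D\ge4$. In case (i), take a root of eccentricity $D$. At least $D/2$ of the integers $0,\dots,D$ differ from $\bar\delta$ by $D/4$ or more, so $\sigma\ge D^2/(8n)\ge\alpha D/8$. In case (ii), take the origin as the root, so that $\bar\delta=D/2$. A fraction at least $4^{-d}$ of the agents have all coordinates at most $(k-1)/4$, so $\sigma\ge4^{-d-1}D$.

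Since $R(v)\ge R(0)$, the lower bounds follow from Theorems~\ref{thm:basic} and~\ref{thm:lower}. For $D<4$, Theorem~\ref{thm:basic}(a) suffices. A time-triggered protocol has $R(v)=R(L)=\Omega(DL/\eps)$, and a refresh with period $\eps/(LD)$ attains this order.

The upper bounds in case (i) follow from Theorem~\ref{thm:upper} and \eqref{eq:Psi}. For case (ii), we need a tree with $\Psi=O(1)$. Obtain the parent of $x\ne0$ by decreasing by one a coordinate of smallest $2$-adic valuation. Ties are broken by index, and $0$ has infinite valuation. This defines a shortest-path tree rooted at the origin.

Let $\mu(x)$ be the second smallest valuation among the coordinates of $x$. It does not decrease on the way to the root. Let $a\ge0$ be an integer. While $\mu<a$, the coordinate being decreased is not a multiple of $2^a$, so the path stays in one dyadic cube of side $2^a$. There are thus fewer than $d2^a$ such steps. Hence an agent of height at least $d2^a$ has $\mu\ge a$, and all but at most one of its coordinates are multiples of $2^a$. Such agents exist only if $2^a\le k$, and their number is at most
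\[
dk\,(2k/2^a)^{d-1}\le d\,2^{d-1}\,2^{-a}n .
\]
Therefore $n_\ell=O(2^{-\ell/2}n)$, and $\Psi=O(1)$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For fixed networks with a common clock and delay-free broadcasts, we have determined up to constants how much event-triggering can save under a relative speed bound on paths, rings and grids. When the differences are at rest, the saving over the best time-triggered protocol is of order $D/\log^2D$ on paths and rings, and of order $D$ on grids of dimension at least two. It shrinks to a constant as $v$ approaches $L$. On paths and rings, Theorem~\ref{thm:basic}(c) shows that any saving beyond a constant factor requires a trigger that depends on the common motion.

On other bounded-degree graphs, our bounds determine $R^*(0)$ only up to a factor $O(\log^2(2D))$. The constants have not been optimized. Directed or switching networks, delays, and protocols that may fail with small probability remain to be studied.

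\end{document}
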